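# The Strict Saddle Width of Shallow Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hidden channels a two-layer linear convolutional network needs before every critical point of its training loss is a global minimum or a strict saddle. Let the filters have side length $k$ in $d$ spatial dimensions, and let $r$ be the smaller of the numbers of input and output channels. The theory of fully connected networks gives the sufficient width $rk^d$. We show that for fixed $d\ge2$ and $k\ge3$ the true order is $rk^{d-1}$. For images, we determine it within a factor of two. We then show that for arbitrary inputs and almost all labels, $2^dr$ channels suffice, whatever the filter size. The last result follows from a general theorem on bilinear models: if one layer can fit every target for some fixed value of the other, then almost every target gives a landscape with no spurious second-order critical points.

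## 1 Introduction

A convolutional layer applies a bank of small filters at every position of a signal. Its size is set by the side length of the filters and by the number of channels. Training a stack of such layers is a nonconvex problem, even with linear activations, and a basic question is how many channels make this problem tractable for local search.

One way to address the question is to classify the critical points. Gradient methods avoid saddle points at which the Hessian has a negative eigenvalue [1, 2]. One would therefore like every critical point to be either such a *strict* saddle or a global minimum. Ruling out spurious local minima is not enough, because a saddle with a positive semidefinite Hessian passes every first- and second-order test for optimality.

For shallow fully connected linear networks the picture is clear. With the squared loss and full-rank inputs, all local minima are global and all saddles are strict, at every width [3, 4, 5]. For general convex losses the same holds once the network is wide enough to express every linear map [6, 7]; see also [8]. With three or more layers the Hessian vanishes at the origin, so the question of strictness is specific to two layers.

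Much less is known for convolutions. Kohn et al. [9] identified linear convolutional networks with polynomial multiplication and showed that they can have spurious local minima. Their landscape results, and those of [10], concern one-dimensional signals and one channel per layer. The extension to higher-dimensional convolutions is proposed in [10]. Networks with several channels have been studied through the regularizer that weight decay induces in function space [11]. To our knowledge, the only width known to give them a benign landscape comes from forgetting the convolutional structure, and it is proportional to the volume of a filter.

**Table 1.** Landscapes of shallow linear networks with $n$ input, $h$ hidden and $m$ output channels. Here $r=\min(m,n)$, the number $w$ is of order $k^{d-1}$, and $\bar h$ is of order $rk^{d-1}$. A dash means that no claim is made.

| result | setting | width | no spurious local minima | strict saddle property |
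|---|---|---|---|---|
| [5] | $k=1$, squared loss, full-rank inputs | any | ✓ | ✓ |
| [9] | $d=1$, single channel | $h=1$ | can fail | – |
| [6, 7], by unfolding | any convex loss | $h\ge rk^d$ | ✓ | ✓ |
| Theorem 1 | any convex loss | $h\ge r(2k-1)k^{d-2}$ | ✓ | ✓ |
| Theorem 2(i) | squared loss, $d\ge2$, $k\ge3$ | $3\le h\le\bar h$ | – | can fail |
| Theorem 2(ii) | as above, $\max(m,n)\ge2h$ | $2^dr\le h\le rw$ | can fail | – |
| Theorem 3 | any inputs, almost all labels | $h\ge2^dr$ | ✓ | ✓ |

In this paper we determine the order of the required width, both in the worst case and for typical labels. In the worst case it is proportional to the size of a face of the filter. For almost all labels it is bounded independently of the filter size, and is of the order of the width needed merely to express every end-to-end filter. These two thresholds thus separate for images, although they have the same order for fully connected networks and for one-dimensional signals. Table 1 summarizes the results.

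Section 2 fixes notation and definitions. Section 3 states the results and relates them to earlier work. Section 4 contains the proofs, with three lemmas proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $z=(z_1,\dots,z_d)$ and $a=k-1$. We write $\mathcal P_a$ for the real polynomials in $z$ of degree at most $a$ in each variable, so that $\dim\mathcal P_a=k^d$. For $\beta\in\mathbb N^d$, the monomial $z^\beta$ has total degree $|\beta|$. Inequalities between exponent vectors are coordinatewise.

Polynomial vectors and matrices carry the Euclidean inner product of their coefficients. The constant coefficient of $P$ is $P(0)$. We write $e_i$ for a standard basis vector and $E_{il}=e_ie_l^{\mathsf T}$, both viewed as constant polynomials. Hessians are written as quadratic forms, and "almost all" refers to Lebesgue measure.

### 2.2 Strict saddle property

Let $f$ be twice continuously differentiable.

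**Definition 1.** A critical point of $f$ is a *strict saddle* if the Hessian there has a negative eigenvalue. Otherwise it is a *second-order critical point*.

**Definition 2** (cf. [1]). The function $f$ has the *strict saddle property* if each of its critical points is a local minimum or a strict saddle. A local minimum that is not global is *spurious*.

Our objectives have the form $f=\ell\circ\Phi$, where $\ell$ is convex and $\Phi$ is the parametrization.

**Definition 3.** The objective $f=\ell\circ\Phi$ is *benign* if $\nabla\ell(\Phi(\theta))=0$ at every second-order critical point $\theta$ of $f$.

Such a point minimizes $\ell$ over its whole domain. A benign objective therefore has the strict saddle property and no spurious local minima.

## 3 Global Optimality in Shallow Linear Convolutional Networks

A stride-one convolutional layer with filter $K=\sum_\beta K_\beta z^\beta$ maps a multi-channel signal $(x_t)_t$ to $(\sum_\beta K_\beta x_{t+\beta})_t$. With no padding or with circular padding, composing two layers multiplies their filters [9]. We therefore study

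$$
f(U,V)=\ell(UV),\qquad U\in\mathcal P_a^{m\times h},\quad V\in\mathcal P_a^{h\times n}, \tag{1}
$$

where $\ell:\mathcal P_{2a}^{m\times n}\to\mathbb R$ is convex and twice continuously differentiable. The training data, and any fixed linear pooling or readout, are absorbed into $\ell$. Throughout, $r=\min(m,n)$.

### 3.1 Main results

The first result makes no assumption on the data.

**Theorem 1.** *If $h\ge r(2k-1)k^{d-2}$, then the objective (1) is benign for every convex $C^2$ loss $\ell$.*

The proof is given in Section 4.1. For $k=1$ the condition is $h\ge r$. For one-dimensional signals, $2r$ channels suffice for every filter length.

For $d\ge2$ the width in Theorem 1 grows with $k$. The next result shows that it must, even for the loss

$$
\ell(P)=\tfrac12\|P-T\|^2. \tag{2}
$$

This is least squares with whitened inputs: the training inputs are the standard basis of $n$-channel patches of side $2k-1$, and the labels are the coefficients of $T$. Define

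$$
M_t=\{\beta\in\{0,\dots,a\}^d:|\beta|=t\},\qquad s=\lfloor da/2\rfloor,\qquad w=|M_s|,
$$

and

$$
\bar h=\begin{cases}w,&r=1,\\ (r-1)w+|M_{s+1}|,&r\ge2.\end{cases}
$$

**Theorem 2.** *Let $d\ge2$ and $k\ge3$, and let $\ell$ be given by (2).*

*(i) If $3\le h\le\bar h$, then for some $T$ the objective (1) has a second-order critical point that is not a local minimum.*

*(ii) If $2^dr\le h\le rw$ and $\max(m,n)\ge2h$, then for some $T$ the objective (1) has minimum value zero and also a local minimum of positive value.*

The proof is given in Section 4.2. Let $h^\star$ be the least width such that (1) has the strict saddle property for all $h\ge h^\star$ and all convex $C^2$ losses.

**Corollary 1.** *For $d\ge2$ and $k\ge3$,*

$$
\frac{rk^{d-1}}{2d}<h^\star\le r(2k-1)k^{d-2}.
$$

*For $d=2$, more precisely, $rk\le h^\star\le r(2k-1)$.*

Indeed, $M_s$ is the largest of the $da+1$ sets $M_t$ [16]. Hence $w\ge|M_2|\ge3$ and $w\ge k^{d-1}/d$, while $\bar h\ge\max(w,rw/2)$. For $d=2$ we have $w=k$ and $|M_{s+1}|=k-1$.

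The targets in Theorem 2 are special. For typical labels, the growth with $k$ disappears. Let $\mathcal D:\mathcal P_{2a}^{m\times n}\to\mathbb R^M$ be the linear map that sends an end-to-end filter to its predictions on the training inputs. Consider

$$
\ell_y(P)=\varphi(\mathcal DP)-\langle y,\mathcal DP\rangle, \tag{3}
$$

with $\varphi$ convex and $C^2$. The choice $\varphi=\frac12\|\cdot\|^2$ gives least squares with labels $y$, up to a constant. Logistic regression with soft labels also has this form.

**Theorem 3.** *Suppose that*

$$
h\ge\min\big\{2^dr,\ (2k-1)^d\lceil r/k^d\rceil\big\}. \tag{4}
$$

*Then for every $\mathcal D$ and $\varphi$, the objective (1) with loss (3) is benign for almost all $y\in\mathbb R^M$.*

The width (4) is close to the least possible. Put $\rho=(2-1/k)^d$. If $h<\rho\,mn/(m+n)$, the network has fewer parameters than an end-to-end filter has coefficients, so for almost all $T$ it cannot represent the minimizer of (2). This necessary width is at least $\rho r/2$. The right side of (4) is at most $\rho r+(2k-1)^d$.

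Theorem 3 is a case of a statement that does not involve convolutions. Let $b:\mathcal U\times\mathcal V\to\mathcal W$ be a bilinear map between finite-dimensional Euclidean spaces. For $U=(u_j)\in\mathcal U^h$ and $V=(v_j)\in\mathcal V^h$, set

$$
\Phi(U,V)=\sum_{j=1}^hb(u_j,v_j). \tag{5}
$$

**Theorem 4.** *Suppose that the linear map $\Phi(U^\circ,\cdot):\mathcal V^h\to\mathcal W$ is onto for at least one $U^\circ\in\mathcal U^h$. Let $\varphi:\mathcal W\to\mathbb R$ be $C^2$. Then for almost all $y\in\mathcal W$, every second-order critical point of $\varphi(\Phi(U,V))-\langle y,\Phi(U,V)\rangle$ satisfies $\nabla\varphi(\Phi(U,V))=y$.*

Theorems 3 and 4 are proved in Section 4.3. The hypothesis of Theorem 4 concerns a single value of $U$. The conclusion covers all second-order critical points, including those at which $\Phi(U,\cdot)$ is not onto.

### 3.2 Connection to previous work

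*Fully connected networks.* Stack the coefficients of $U$ and $V$ into matrices of sizes $mk^d\times h$ and $h\times nk^d$. Then $UV$ is a linear function of their product, so [6, 7] give a benign landscape when $h\ge rk^d$. For $7\times7$ filters this is $49r$ channels. Theorem 1 needs $13r$, Theorem 2 shows that $7r-1$ are too few, and Theorem 3 needs at most $4r$.

In the fully connected case, negative curvature can be built from a constant null vector of the hidden layer, as in [5, Appendix B]. When $h\le rk^d$, such a vector need not exist. Our proof of Theorem 1 uses a null vector whose entries are polynomials in one variable. To show that the point in Theorem 2(i) is not a local minimum, we move it within a fiber of the parametrization, a device used in [6, 8].

*Sums of squares.* Legat, Yuan and Parrilo [12] proved that fitting a univariate polynomial by a sum of two or more squares has no spurious second-order critical points. The case $d=m=n=1$ of Theorem 1 is an asymmetric counterpart, and both arguments use Bézout's identity. Blekherman, Sinn, Velasco and Zhang [13, Theorem 1.4] characterized spurious second-order critical points of sum-of-squares problems by syzygies. Lemma 1(ii) below is a bilinear form of their necessary condition.

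*Generic data.* Dimension counts for generic costs are familiar from the Burer–Monteiro method [14, 15]. There one shows that all first-order critical points are rank deficient, which requires rank of order $\sqrt M$ for $M$ constraints. Our count uses the second-order condition and does not pass through rank deficiency. For example, take $M\le mn$ generic linear measurements of an $m\times n$ matrix. Theorem 4 then applies to factored least squares at rank $\lceil M/\max(m,n)\rceil$. Unlike [14, 15], it does not allow an additional linear cost outside the span of the measurements.

## 4 Proof of Main Results

We use the notation (5) throughout. Problem (1) is the case $\mathcal U=\mathcal P_a^m$, $\mathcal V=\mathcal P_a^n$ and $b(u,v)=uv^{\mathsf T}$, where the $u_j$ are the columns of $U$ and the $v_j^{\mathsf T}$ are the rows of $V$. Transposition exchanges the two layers, so we may assume $m=r$ when convenient.

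Let $f=\ell\circ\Phi$ with $\ell$ of class $C^2$. At a point $(U,V)$, write

$$
G=\nabla\ell(\Phi(U,V)),\qquad J(A,B)=\Phi(A,V)+\Phi(U,B).
$$

The first and second derivatives of $f$ in the direction $(A,B)$ are

$$
\langle G,J(A,B)\rangle\qquad\text{and}\qquad\nabla^2\ell\,[J(A,B)]+2\langle G,\Phi(A,B)\rangle. \tag{6}
$$

Every $G\in\mathcal W$ defines a bilinear form $H_G(u,v)=\langle G,b(u,v)\rangle$. Let $L_G\subseteq\mathcal U$ and $R_G\subseteq\mathcal V$ be its left and right kernels.

**Lemma 1.** *(i) The point $(U,V)$ is critical if and only if $U\in L_G^h$ and $V\in R_G^h$.*

*(ii) If the Hessian at $(U,V)$ is positive semidefinite, then*

$$
J(A,B)=0\ \text{ and }\ A\in L_G^h\quad\Longrightarrow\quad B\in R_G^h. \tag{7}
$$

The proof is in Appendix A.

### 4.1 Proof of Theorem 1

Assume $m=r$, and let $(U,V)$ be a second-order critical point. We show that $G=0$.

Let $\mathcal Q$ be the space of polynomials of degree at most $2a$ in $z_1$ and at most $a$ in each other variable. Consider the linear map

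$$
\mathbb R[z_1]_{\le a}^h\to\mathcal Q^m,\qquad\alpha\mapsto U\alpha. \tag{8}
$$

Suppose first that it is onto. Multiplying by monomials in $z_2,\dots,z_d$ shows that $B\mapsto UB$ maps $\mathcal P_a^{h\times n}$ onto $\mathcal P_{2a}^{m\times n}$. Since $\langle G,UB\rangle=0$ for all $B$, we get $G=0$.

Suppose now that (8) is not onto. Its domain has dimension $hk\ge m(2k-1)k^{d-1}=\dim\mathcal Q^m$, so its kernel is nonzero. Choose a nonzero $\alpha$ in the kernel of least degree $e\le a$. The entries $\alpha_1,\dots,\alpha_h$ have no nonconstant common factor, since dividing by one would give a kernel element of smaller degree.

Let $q$ have degree at most $a-e$ in $z_1$ and at most $a$ in each other variable. Then $B=q\,\alpha e_l^{\mathsf T}$ lies in $\mathcal P_a^{h\times n}$ and satisfies $J(0,B)=0$. By (7), each row of $B$ lies in $R_G$. That is,

$$
\langle G,\ p\,q\,\alpha_jE_{il}\rangle=0\qquad\text{for all }p\in\mathcal P_a\text{ and all }i,j,l.
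$$

The products $pq$ span the polynomials of degree at most $2a-e$ in $z_1$ and at most $2a$ in each other variable. To conclude that $G=0$, it therefore suffices to show that

$$
\sum_{j=1}^h\alpha_j\,\mathbb R[z_1]_{\le2a-e}=\mathbb R[z_1]_{\le2a}. \tag{9}
$$

Relabel so that $\deg\alpha_1=e$, and let $g\in\mathbb R[z_1]_{\le2a}$. Bézout's identity gives $g=\sum_jc_j\alpha_j$ for some polynomials $c_j$. For $j\ge2$, reduce $c_j$ modulo $\alpha_1$ and absorb the difference into $c_1$. Then $\deg c_j\le e-1\le2a-e$ for $j\ge2$. It follows that $c_1\alpha_1=g-\sum_{j\ge2}c_j\alpha_j$ has degree at most $\max(2a,2e-1)=2a$, so $\deg c_1\le2a-e$. This proves (9) and the theorem. ∎

### 4.2 Proof of Theorem 2

In both constructions, each hidden channel $j$ receives a distinct label $(i_j,\beta_j)$, and the $j$th column of $U_0$ is $z^{\beta_j}e_{i_j}$. We repeatedly use the fact that, of two distinct monomials of equal total degree, neither divides the other.

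**Part (i).** If $r=1$, the available labels are $\{1\}\times M_s$. If $r\ge2$, they are

$$
(\{1\}\times M_{s+1})\ \cup\ (\{2,\dots,r\}\times M_s).
$$

In both cases there are $\bar h$ of them.

Since $da\ge4$, we have $0\le s-2\le da-4$. Hence there is $\gamma\in M_{s-2}$ with $\gamma_1,\gamma_2\le a-2$. Choose $h$ labels so that the first three have $i_j=r$ and monomials

$$
z^\gamma z_2^2,\qquad z^\gamma z_1z_2,\qquad z^\gamma z_1^2. \tag{10}
$$

Let the $j$th row of $V_0$ be $z^{\beta_j}e_{i_j}^{\mathsf T}$, and put $T=U_0V_0+E_{11}$. At $(U_0,V_0)$ we have $G=-E_{11}$, so

$$
L_G=\{u:u_1(0)=0\},\qquad R_G=\{v:v_1(0)=0\}.
$$

Since $U_0(0)=0$ and $V_0(0)=0$, the point is critical by Lemma 1(i).

*The Hessian is positive semidefinite.* Fix a direction $(A,B)$. Write $J=AV_0+U_0B$, $p_j=A_{1j}(0)$ and $q_j=B_{j1}(0)$. By (6), the Hessian in this direction equals $\|J\|^2-2\sum_jp_jq_j$. We have

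$$
J_{11}=\sum_{j:\,i_j=1}(A_{1j}+B_{j1})z^{\beta_j}.
$$

So if $i_j=1$, the coefficient of $z^{\beta_j}$ in $J_{11}$ is $p_j+q_j$. For $2\le i\le r$,

$$
J_{1i}=\sum_{j:\,i_j=i}A_{1j}z^{\beta_j}+\sum_{j:\,i_j=1}z^{\beta_j}B_{ji}.
$$

The second sum contains only monomials of total degree at least $s+1$. So if $i_j=i$, the coefficient of $z^{\beta_j}$ in $J_{1i}$ is $p_j$. In the same way, its coefficient in $J_{i1}$ is $q_j$. All of these are distinct coefficients of $J$, and therefore

$$
\|J\|^2-2\sum_jp_jq_j\ \ge\sum_{j:\,i_j=1}(p_j^2+q_j^2)+\sum_{j:\,i_j\ge2}(p_j-q_j)^2\ \ge0.
$$

*The point is not a local minimum.* For $t\ne0$, obtain $U_t$ from $U_0$ by replacing the three entries (10) with

$$
z^\gamma(z_2^2+tz_1),\qquad z^\gamma z_2(z_1-t),\qquad z^\gamma z_1^2.
$$

These entries lie in $\mathcal P_a$. The product changes by $tz^{2\gamma}(z_1\cdot z_2^2-z_2\cdot z_1z_2)E_{rr}=0$. Hence $f$ and $G$ take the same values at $(U_t,V_0)$ as at $(U_0,V_0)$.

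Since $a\ge2$, the vector

$$
\alpha=\big(-z_1(z_1-t),\ z_1z_2,\ t(z_1-t),\ 0,\dots,0\big)^{\mathsf T}
$$

lies in $\mathcal P_a^h$. It satisfies

$$
U_t\alpha=z^\gamma(z_1-t)\big(-z_1z_2^2-tz_1^2+z_1z_2^2+tz_1^2\big)e_r=0.
$$

Thus $B=\alpha e_1^{\mathsf T}$ has $J(0,B)=0$ at $(U_t,V_0)$. Its third row is not in $R_G$, because $\alpha_3(0)=-t^2\ne0$. By Lemma 1(ii), the Hessian at $(U_t,V_0)$ has a negative eigenvalue.

If $(U_0,V_0)$ were a local minimum, every sufficiently close point of equal value would also be one. Letting $t\to0$ gives a contradiction. This proves (i).

**Part (ii).** Assume $m=r$ and $n\ge2h$. Choose any $h$ labels in $\{1,\dots,r\}\times M_s$. With $\omega=(a,\dots,a)$, set

$$
V_0=\begin{bmatrix}I_h&z^\omega I_h&0\end{bmatrix},\qquad T=U_0V_0+\tfrac1{24}E_{1,h+1}.
$$

Then $f(U_0,V_0)>0$. Since $h\ge2^dr$, Lemma 3 below shows that $\min f=0$. It remains to prove that $(U_0,V_0)$ is a local minimum.

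Any $U$ near $U_0$ can be written as $U_0g+A'$, where $g\in\mathbb R^{h\times h}$ is near the identity and every column of $A'$ is orthogonal to every column of $U_0$. Replacing $(U,V)$ by $(Ug^{-1},gV)$ preserves the product and keeps the point near $(U_0,V_0)$. It therefore suffices to consider points $(U_0+A,V_0+B)$ in which $A$ and $B$ are small and each column of $A$ has zero coefficient at every label. Put

$$
J=AV_0+U_0B,\qquad\Delta=J+AB,
$$

so that $\Delta$ is the change in the product.

We claim that $\|A\|\le\|J\|$. Consider the coefficient of $z^\beta$ in $A_{il}$, where $(i,\beta)$ is not a label.

- If $|\beta|\le s$, no label $(i,\beta')$ has $\beta'\le\beta$. Hence $z^\beta$ does not occur in row $i$ of $U_0B$. The coefficient in question equals that of $z^\beta$ in $J_{il}$.
- If $|\beta|>s$, no label $(i,\beta')$ has $\beta'\ge\beta$. All exponents in $B$ are at most $\omega$, so $z^{\beta+\omega}$ does not occur in row $i$ of $U_0B$. The coefficient in question equals that of $z^{\beta+\omega}$ in $J_{i,h+l}$.

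Distinct coefficients of $A$ are matched with distinct coefficients of $J$, which proves the claim.

Next, $B_{jl}(0)$ is the coefficient of $z^{\beta_j}$ in $(U_0B)_{i_jl}$. Therefore

$$
\|B(0)\|\le\|U_0B\|\le\|J\|+\sqrt2\,\|A\|\le3\|J\|.
$$

For $B$ small enough we also have $\|AB\|\le\frac12\|A\|\le\frac12\|J\|$, and hence $\|J\|\le2\|\Delta\|$. Both $U_0$ and column $h+1$ of $V_0$ vanish at $z=0$, so

$$
|\langle E_{1,h+1},\Delta\rangle|=|(A(0)B(0))_{1,h+1}|\le3\|J\|^2\le12\|\Delta\|^2.
$$

It follows that

$$
f(U_0+A,V_0+B)-f(U_0,V_0)=\tfrac12\|\Delta\|^2-\tfrac1{24}\langle E_{1,h+1},\Delta\rangle\ge0.
$$

This proves (ii). ∎

### 4.3 Proof of Theorems 3 and 4

The conditions in Lemma 1 involve the loss only through $G$. We may therefore collect all candidates for a spurious second-order critical point in one set that does not depend on the loss:

$$
\Lambda=\big\{(P,G)\in\mathcal W\times(\mathcal W\setminus\{0\}):\ P=\Phi(U,V)\text{ for some }(U,V)\in L_G^h\times R_G^h\text{ satisfying (7)}\big\}.
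$$

**Lemma 2.** *Under the hypothesis of Theorem 4, the set $\Lambda$ is a finite union of smooth submanifolds of dimension less than $\dim\mathcal W$.*

The proof is in Appendix B. Its idea is as follows. If $\Lambda$ were large, condition (7) would let the residual $G$ follow every small perturbation of $U$. Then $\Phi(U',\cdot)$ would fail to be onto for an open set of $U'$.

To prove Theorem 4, let $(U,V)$ be a second-order critical point, and put $P=\Phi(U,V)$ and $G=\nabla\varphi(P)-y$. If $G\ne0$, then $(P,G)\in\Lambda$ by Lemma 1. Hence $y$ lies in the image of $\Lambda$ under the $C^1$ map $(P,G)\mapsto\nabla\varphi(P)-G$. By Lemma 2, this image has measure zero in $\mathcal W$. ∎

For convolutions, the hypothesis of Theorem 4 is supplied by the following lemma, proved in Appendix C.

**Lemma 3.** *If (4) holds, there is $U^\circ\in\mathcal P_a^{r\times h}$ such that $\alpha\mapsto U^\circ\alpha$ maps $\mathcal P_a^h$ onto $\mathcal P_{2a}^r$.*

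To prove Theorem 3, assume $m=r$ and $\mathcal D\ne0$, the case $\mathcal D=0$ being trivial. Let $\mathcal W$ be the range of $\mathcal D$, and let $b(u,v)=\mathcal D(uv^{\mathsf T})$. Applying Lemma 3 to each column of $V$ shows that $V\mapsto\mathcal D(U^\circ V)$ is onto $\mathcal W$.

The loss (3) depends on $y$ only through its orthogonal projection onto $\mathcal W$. The preimage of a null set under this projection is null. Theorem 4, applied to $\varphi|_{\mathcal W}$, now shows that for almost all $y$, every second-order critical point has $\nabla\ell_y(UV)=0$. ∎

## 5 Conclusion

For signals of fixed dimension $d\ge2$ and filters of side $k\ge3$, a shallow linear convolutional network needs on the order of $rk^{d-1}$ hidden channels to have the strict saddle property for all data. For almost all labels, $2^dr$ channels suffice.

The leading constants remain open. For images, our upper and lower bounds on the worst-case width differ by a factor below two. Our results also concern critical points only: they do not bound the iterates of gradient descent or the size of the negative curvature. Such bounds would be needed to turn Theorem 3 into a running-time guarantee under random label noise.

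## Appendix A: Proof of Lemma 1

By (6), the point is critical exactly when $\sum_jH_G(A_j,v_j)=0$ for all $A=(A_j)\in\mathcal U^h$ and $\sum_jH_G(u_j,B_j)=0$ for all $B=(B_j)\in\mathcal V^h$. This is (i).

For (ii), suppose that $J(A,B)=0$ and $A\in L_G^h$. Let $C\in\mathcal U^h$ and $t\in\mathbb R$. Then $J(A+tC,B)=t\,\Phi(C,V)$ and $\langle G,\Phi(A,B)\rangle=0$. By (6), the Hessian in the direction $(A+tC,B)$ equals

$$
t^2\,\nabla^2\ell\,[\Phi(C,V)]+2t\,\langle G,\Phi(C,B)\rangle.
$$

This is nonnegative for all $t$, so $\langle G,\Phi(C,B)\rangle=0$. Since $C$ is arbitrary, $B\in R_G^h$. ∎

## Appendix B: Proof of Lemma 2

We use Sard's theorem and the following standard facts [17, Chapters 2 and 9].

- A set defined by a first-order formula over the reals is semialgebraic.
- A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds, and its dimension is the largest of their dimensions. In particular, a semialgebraic subset of full dimension in a vector space has nonempty interior.
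- If every fiber of a coordinate projection $S\to S'$ between semialgebraic sets has dimension at most $q$, then $\dim S\le\dim S'+q$.

The set $\Lambda$ is semialgebraic by the first fact. Let $N=\dim\mathcal W$, and suppose for a contradiction that $\dim\Lambda\ge N$.

Partition $\mathcal W\setminus\{0\}$ into finitely many smooth semialgebraic submanifolds, on each of which the rank of $H_G$ is constant. Write $\Lambda_G=\{P:(P,G)\in\Lambda\}$. By the third fact, there are a piece $\Gamma$ and a point $G\in\Gamma$ such that $\Lambda_G\neq\emptyset$ and

$$
\dim\Gamma+\dim\Lambda_G\ge N. \tag{11}
$$

Let $c$ be the rank of $H_G$. The values of $b$ span $\mathcal W$ and $G\ne0$, so $c\ge1$. Choose $\xi_1,\dots,\xi_c\in\mathcal U$ and $\eta_1,\dots,\eta_c\in\mathcal V$ with $H_G(\xi_i,\eta_l)=\delta_{il}$. Finally, let

$$
\mathcal S=\operatorname{span}\{b(u,v):u\in L_G,\ v\in R_G\}.
$$

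**Step 1: the tangent space of $\Gamma$ at $G$ is $\mathcal S^\perp$.** Let $G(t)$ be a smooth curve in $\Gamma$ with $G(0)=G$, and let $u\in L_G$ and $v\in R_G$. Since the rank is constant on $\Gamma$, there is a smooth curve $u(t)\in L_{G(t)}$ with $u(0)=u$. Differentiating $H_{G(t)}(u(t),v)=0$ at $t=0$ gives

$$
\langle\dot G(0),b(u,v)\rangle=-H_G(\dot u(0),v)=0.
$$

Thus $T_G\Gamma\subseteq\mathcal S^\perp$. Also $\Lambda_G\subseteq\mathcal S$, by the definition of $\Lambda$. Comparing with (11), we obtain

$$
T_G\Gamma=\mathcal S^\perp,\qquad\dim\Lambda_G=\dim\mathcal S. \tag{12}
$$

**Step 2: choice of a regular point.** By (12), the set $\Lambda_G$ has nonempty interior in $\mathcal S$. By Sard's theorem, it contains a regular value of the polynomial map $\Phi:L_G^h\times R_G^h\to\mathcal S$. (If $\mathcal S=\{0\}$, every point is regular.) Hence there is $(U,V)\in L_G^h\times R_G^h$ that satisfies (7) and

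$$
J(L_G^h\times R_G^h)=\mathcal S. \tag{13}
$$

**Step 3: a submersion.** Define

$$
\Psi:\Gamma\times\mathcal U^h\to\mathbb R^{h\times c},\qquad\Psi(G',U')_{jl}=H_{G'}(u'_j,\eta_l).
$$

Then $\Psi(G,U)=0$. We claim that the derivative of $\Psi$ in its first argument is onto at $(G,U)$.

Let $Z\in\mathbb R^{h\times c}$ be orthogonal to the range of this derivative, and put $B_j=\sum_lZ_{jl}\eta_l$. Then $\langle\dot G,\Phi(U,B)\rangle=0$ for all $\dot G\in T_G\Gamma$. By (12), $\Phi(U,B)\in\mathcal S$. By (13), there are $A'\in L_G^h$ and $B'\in R_G^h$ with $J(A',B')=-\Phi(U,B)$, that is,

$$
J(A',B+B')=0.
$$

Condition (7) gives $B+B'\in R_G^h$, and so $B\in R_G^h$. Therefore $Z_{jl}=H_G(\xi_l,B_j)=0$ for all $j$ and $l$. This proves the claim.

**Step 4: the contradiction.** By the implicit function theorem, for every $U'$ near $U$ there is $G'\in\Gamma$ near $G$ with $\Psi(G',U')=0$.

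For such $G'$, the matrix $(H_{G'}(\xi_i,\eta_l))_{il}$ is invertible and $H_{G'}$ has rank $c$. The $c$ functionals $H_{G'}(\cdot,\eta_l)$ therefore span all the functionals $H_{G'}(\cdot,v)$ with $v\in\mathcal V$. Hence $\Psi(G',U')=0$ implies $U'\in L_{G'}^h$. The nonzero vector $G'$ is then orthogonal to the range of $\Phi(U',\cdot)$.

All $N\times N$ minors of $\Phi(U',\cdot)$ thus vanish on an open set of $U'$. They are polynomials in $U'$, so they vanish identically. This contradicts the existence of $U^\circ$. Hence $\dim\Lambda<N$, and the second fact above completes the proof. ∎

## Appendix C: Proof of Lemma 3

Appending zero columns preserves surjectivity, so it suffices to treat each of the two widths in (4).

*Width $2^dr$.* Every monomial in $\mathcal P_{2a}$ is the product of a monomial in $\mathcal P_a$ and one of the $2^d$ monomials $z^{a\varepsilon}$ with $\varepsilon\in\{0,1\}^d$. Take $U^\circ$ block diagonal, with $r$ copies of the row $(z^{a\varepsilon})_\varepsilon$.

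*Width $(2k-1)^d\lceil r/k^d\rceil$.* We use the classical matrix of $a$th derivatives of binary forms of degree $2a$. For a single variable $x$, and for $0\le i\le a$ and $0\le j\le2a$, let

$$
K_{ij}(x)=\partial_\sigma^{\,a-i}\partial_\tau^{\,i}\big(\sigma^{2a-j}\tau^j\big)\Big|_{(\sigma,\tau)=(1,x)}.
$$

Each entry has degree at most $a$. Suppose that $K\alpha=0$ with $\alpha\in\mathbb R[x]_{\le a}^{2k-1}$. Then all $a$th partial derivatives in $(\sigma,\tau)$ of the form $\sum_j\alpha_j(x)\sigma^{2a-j}\tau^j$ vanish at $(1,x)$. By Euler's identity, so do all derivatives of lower order.

Consequently $(\tau-x)^{a+1}$ divides $\sum_j\alpha_j(x)\tau^j$. This polynomial has degree at most $a$ in $x$, so it is zero, and $\alpha=0$. Thus

$$
K:\mathbb R[x]_{\le a}^{2k-1}\to\mathbb R[x]_{\le2a}^k
$$

is injective. Both spaces have dimension $k(2k-1)$, so it is bijective.

The Kronecker product $K(z_1)\otimes\cdots\otimes K(z_d)$ acts as a tensor product of these bijections. It therefore maps $\mathcal P_a^{(2k-1)^d}$ onto $\mathcal P_{2a}^{k^d}$. Place $\lceil r/k^d\rceil$ copies of it on a block diagonal and keep the first $r$ rows. ∎
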